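# Learning Equivariance with a Single Mean-Field Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether data augmentation makes a trained network equivariant, and how fast, is a basic open question about symmetry in deep learning. Existing guarantees for nonlinear networks need model averaging, infinite width, a special penalty, or a training time that is either logarithmic in the width or exponential in the inverse noise level. We answer the question for a single finite mean-field network. If the symmetry group is connected, noisy SGD makes the network approximately equivariant on all inputs, with polynomial width and time. This holds for every data distribution and every bounded initialization, whether or not the task itself can be learned. For every disconnected group, the guarantee is false. Our proof builds on an idea that Ren, Zhou and Ge used for depth separation: we compare the network with its own symmetrization and split the loss accordingly.

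## 1 Introduction

A recurring question in deep learning is whether symmetry has to be built into the architecture. Many successful models use an unconstrained network and train it on randomly transformed examples (Abramson et al., 2024). Experiments suggest that such networks learn rotational equivariance quickly, long before they learn the task (Shen et al., 2025). On the theoretical side, augmentation is known to give equivariant *ensembles* (Gerken & Kessel, 2024; Nordenfors & Flinth, 2024) and equivariant *infinitely wide* networks (Maass & Fontbona, 2024).

These results leave open what happens to *one finite network* trained for polynomial time. Such a network is not exactly symmetric, and training could amplify its asymmetry. In this paper we show that, for mean-field networks, the answer depends on whether the group is connected. Continuous symmetries such as rotations are always learned efficiently. Discrete symmetries can stay broken for exponentially long, even from a symmetric random initialization.

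We describe the model, the result and related works in the rest of this section, and state the formal theorem in Section 2. Section 3 explains the mechanism without noise, and Section 4 turns it into a polynomial bound for noisy SGD. Section 5 gives the negative results.

### 1.1 Mean-field Networks with Symmetry

We use the model of Maass & Fontbona (2024). A network with neurons $\Theta=(\theta_1,\dots,\theta_m)\in(\mathbb R^p)^m$ and its training objective are

$$
f(x)=\frac1m\sum_{i=1}^m\phi(x,\theta_i),\qquad
\mathcal L(\Theta)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(f(x),y)+\frac{\lambda}{2m}\sum_{i=1}^m|\theta_i|^2 .
$$

A compact Lie group $G$ acts on inputs and labels, and acts orthogonally on outputs and on $\mathbb R^p$. We assume throughout that

$$
\phi(gx,g\theta)=g\phi(x,\theta),\qquad \ell(gz,gy)=\ell(z,y),\qquad \mathcal D\text{ is }G\text{-invariant}. \tag{1}
$$

The first condition imposes no weight sharing. An ordinary neuron $a\sigma(w\cdot x+b)$ satisfies it with $g(a,w,b)=(ga,gw,b)$, and $\phi$ may also be a deep subnetwork. The last condition holds for any dataset augmented with Haar-random elements of $G$.

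**Symmetrization.** The symmetrization of $f$ is the equivariant function

$$
\tilde f(x):=\int_G g f(g^{-1}x)\,dg=\frac1m\sum_{i=1}^m\int_G\phi(x,g\theta_i)\,dg . \tag{2}
$$

We call $f-\tilde f$ the equivariance error. Note that $\tilde f$ depends on each neuron only through its orbit.

### 1.2 Main Result and Our Techniques

**Theorem 1.1 (Main result, informal).** *Let $G$ be connected and let $\tau>0$ be any noise level. For any augmented data and any bounded initialization, noisy SGD reaches equivariance error $\varepsilon$ on all inputs with $\mathrm{poly}(p,1/\tau,1/\varepsilon)$ neurons and steps. For a strongly convex loss, the mean squared equivariance error on the training distribution is $\tilde O(1/m)$. If $G$ is not connected, there are problems that need $\exp(\Omega(1/\tau))$ steps at polynomial width.*

The usual approach would be to couple the network to its symmetric infinite-width limit. The coupling error can grow exponentially in time, so this covers only times of order $\log m$. One could also wait for the dynamics to mix, but this can take time exponential in $1/\tau$.

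Ren, Zhou & Ge (2023) met the first obstacle when learning a particular radial function. They compared the finite network with *its own symmetrization*, and split the loss into a symmetric part and a discretization error. They then showed that the first part does not disturb this error, while the second part reduces it. For the square loss, the corresponding decomposition in our setting is

$$
\mathcal L=\underbrace{\tfrac12\mathbb E|\tilde f(x)-y|^2+\tfrac{\lambda}{2m}\textstyle\sum_i|\theta_i|^2}_{\mathcal L_1}+\underbrace{\tfrac12\mathbb E|f(x)-\tilde f(x)|^2}_{\mathcal L_2}. \tag{3}
$$

Their decoupling uses 2-homogeneity, and their symmetrized first layer is described by one number. For a general task, $\mathcal L_1$ may be intractable. We decouple the two terms differently: *$\mathcal L_1$ does not change when each neuron is moved by its own group element.* Along these directions, only the equivariance error varies.

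We show that the Laplacian of $\mathcal L$ along these directions is at most $O(1/m)-\Omega(\mathcal L_2)$. Noise turns this negative curvature into a decrease of the free energy at rate about $\tau\mathcal L_2$. The free energy has a bounded range, so the network cannot spend much time away from equivariance. The proof uses neither the infinite-width dynamics nor convergence of $\mathcal L_1$.

### 1.3 Related Works

**Equivariance from augmentation.** Maass & Fontbona (2024) are closest to our setting. Extending Hajjar & Chizat (2023), they prove that the infinite-width dynamics preserve an invariant initialization. The ensemble results above average over models, and related works study Bayesian predictors and weight averaging (Dong et al., 2026; Huang et al., 2026). For a single network, Nordenfors et al. (2023) show that equivariant parameters can be unstable. Nordenfors & Flinth (2025) stabilize them with a large penalty on the non-equivariant part of the weights. Our algorithm has no such penalty. If the data are already invariant, it does not even need to know $G$.

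**Long-time mean-field analysis.** Classical finite-width bounds grow exponentially in time (Mei et al., 2018). Glasgow & Bruna (2026) obtain uniform bounds when the mean-field loss decays fast enough. General convergence bounds for mean-field Langevin dynamics are exponential in $1/\tau$ (Chizat, 2022; Suzuki et al., 2023). We make no assumption on the decay of the loss, and our bounds are polynomial in $1/\tau$.

**Symmetry and landscapes.** The orthogonal decomposition (3) is also used by Elesedy & Zaidi (2021) and Shen et al. (2025). Gruver et al. (2023) proposed measuring equivariance by Lie derivatives, which is the quantity that we bound. Arjevani & Field (2019) study symmetry breaking under permutation groups. The sign in our curvature identity is related to the stability of the uniform state for positive definite interactions on the torus (Carrillo et al., 2020).

**Langevin dynamics before mixing.** Lemma 4.1 follows the averaged Fisher information argument of Balasubramanian et al. (2022), with the interpolation of Vempala & Wibisono (2019). Our treatment of small batches is similar to that of Das et al. (2023). Liu et al. (2024) also draw conclusions from approximate stationarity without mixing.

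## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(\mathcal D)$, and $\operatorname{avg}_i$ for $\frac1m\sum_i$. Derivatives of $\phi$ are in $\theta$ and derivatives of $\ell$ are in its first argument. They are measured in operator norm. Unless stated otherwise, $C$ is a universal constant.

**The Group.** Fix a basis $(A_\alpha)$ of the Lie algebra of $G$, scaled so that $\sum_\alpha|A_\alpha\theta|^2\le|\theta|^2$ on $\mathbb R^p$. If $G$ is connected, it satisfies a Poincaré inequality: there is $\gamma\in(0,1]$ such that every Lipschitz $F:G\to\mathbb R$ obeys

$$
\gamma\operatorname{Var}_G(F)\le\sum_\alpha\int_G\Big|\tfrac{d}{ds}\big|_{s=0}F(ge^{sA_\alpha})\Big|^2dg. \tag{4}
$$

By inversion, (4) also holds with $e^{sA_\alpha}g$. This is the only place where connectedness is used. For $SO(d)$ acting on vectors and scalars, take the basis $(E_{jk}-E_{kj})/\sqrt{d-1}$, $j<k$. The smallest nonzero Casimir eigenvalue is then $1$, so $\gamma=1$ in every dimension.

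**Regularity.** For noisy SGD we use the boundedness conditions that are usual for mean-field Langevin dynamics.

*Assumption R.* The functions $\phi(x,\cdot)$ and $\ell(\cdot,y)$ are $C^2$, and there are $B\ge1$ and $\kappa\ge0$ as follows. The norms of $\phi,\nabla\phi,\nabla^2\phi$ are at most $B$. On the convex hull of the range of $\phi$, we have $0\le\ell\le B$, $|\nabla\ell|\le B$ and $\kappa I\preceq\nabla^2\ell\preceq BI$.

**Training Algorithm and Main Result.** Let $f_k$ be the network at step $k$. Let $\widehat{\mathbb E}_k$ be the average over a fresh batch from $\mathcal D$, which may have any size from one example to the whole distribution. With independent standard Gaussian vectors $\xi_i^k$, the update is

$$
\theta_i^{k+1}=\theta_i^k-\eta\Big(\widehat{\mathbb E}_k\big[\nabla\phi(x,\theta_i^k)^\top\nabla\ell(f_k(x),y)\big]+\lambda\theta_i^k\Big)+\sqrt{2\eta\tau}\,\xi_i^k . \tag{5}
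$$

**Theorem 2.1 (Main result).** *Suppose that $G$ is connected and Assumption R holds. Let $\lambda,\tau,\eta\in(0,1]$, and run (5) from any point with $\max_i|\theta_i^0|\le R_0$. For $K\ge1$, put*

$$
R:=R_0+\frac{B^2}{\lambda}+\sqrt{\frac{2\tau}{\lambda}}\Big(\sqrt p+2\sqrt{\log\tfrac{em}{\tau}}\Big),\qquad
\Delta:=\frac1m+\frac{\log(e/\eta)}{\tau\eta K}+\frac{\eta m}{\tau^2}.
$$

*In (a) and (b), let $k$ be uniform on any window $\{k_0,\dots,k_0+K-1\}$ with $k_0\ge1$, independently of the training run.*

**(a) Equivariance on the data.** *If $\kappa>0$, then*
$$\mathbb E\|f_k-\tilde f_k\|^2\le \frac{CB^6R^4}{\kappa\gamma}\,\Delta .$$

**(b) Equivariance everywhere.** *For every probability measure $\nu$ on inputs,*
$$\mathbb E\|f_k-\tilde f_k\|_{L^2(\nu)}\le CB^4R^2\sqrt{\frac{\Delta}{\gamma\tau}} .$$
*If the input space is the unit ball of $\mathbb R^d$ and $\phi(\cdot,\theta)$ is $B(1+|\theta|)$-Lipschitz, the same bound holds for the supremum norm after adding $CB\sqrt{d\log(3Rm)/m}$.*

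**(c) Cost in the objective.** *For every fixed $k\ge1$,*
$$\mathbb E\mathcal L(\Theta^k)\le\mathcal L(\Theta^0)+\frac{\tau p}{2}\log\frac{R^2}{p\tau\eta}+CB^6R^2\eta\Big(1+\frac{k\eta m}{\tau}\Big).$$

For example, the choice

$$
\eta=\tau^2/m^3,\qquad K=\lceil m\log(e/\eta)/(\tau\eta)\rceil=\tilde O(m^4/\tau^3) \tag{6}
$$

gives $\Delta\le3/m$. The resulting exponent in the rate $m^{-1/2}$ of (b) is optimal, since the neurons are independent when $\ell=0$.

With (6), the last term in (c) is $\tilde O(B^6R^2/m)$ for $k\le K$. So when $\tau p$ is small, one can start from any trained network and make it equivariant at almost no cost in the objective.

The theorem extends to ordinary two-layer networks with unbounded weights and both layers trained.

**Corollary 2.2.** *Let $G$ be connected and $\phi=a\sigma(w\cdot x+b)$ on $|x|\le1$, where $\sigma\in C^2$ and $\sigma,\sigma',\sigma''$ are bounded. Let $\ell\ge0$ be convex and $C^2$, with $\ell(0,y)$, $\nabla\ell$ and $\nabla^2\ell$ bounded (for example, tanh and cross-entropy). Use (6) with $m\ge\mathrm{poly}(p,R_0,1/\lambda,1/\gamma,1/\tau,1/\varepsilon,1/\delta)$, and let $k$ be uniform on $\{1,\dots,K\}$. With probability at least $1-\delta$,*
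$$\sup_{|x|\le1,\ g\in G}|f_k(gx)-gf_k(x)|\le\varepsilon .$$

## 3 The Noiseless Landscape

In this section $G$ is connected, $\ell(z,y)=\frac12|z-y|^2$, and $\mathbb E|y|^2<\infty$. We drop Assumption R. We only require that $g\mapsto\phi(\cdot,g\theta)$ is a Lipschitz map into $L^2(\mathcal D)$ for each $\theta$, which allows ReLU.

The operators $T_gh(x)=gh(g^{-1}x)$ are unitary on $L^2(\mathcal D)$, and $T_g\phi(\cdot,\theta)=\phi(\cdot,g\theta)$. Their average is the orthogonal projection $h\mapsto\tilde h$. This projection fixes $\mathbb E[y\mid x]$, which proves (3).

Write $\phi_i=\phi(\cdot,\theta_i)$, and let $D_\alpha h=\frac{d}{ds}\big|_{s=0}T_{e^{sA_\alpha}}h$ be the Lie derivative. The next lemma is proved in Appendix A.

**Lemma 3.1.** *The derivatives $D_\alpha\phi_i$ exist in $L^2(\mathcal D)$, and $\gamma\|f-\tilde f\|^2\le\sum_\alpha\|D_\alpha f\|^2$.*

Now replace the single neuron $\theta_i$ by $e^{sA_\alpha}\theta_i$. By (2), neither $\tilde f$ nor $\mathcal L_1$ changes. Since $2\mathcal L_2=\|f\|^2-\|\tilde f\|^2$, the objective along this curve is

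$$
\mathcal L_{i\alpha}(s)=\text{const}+\frac1{m^2}\sum_{j\ne i}\big\langle T_{e^{sA_\alpha}}\phi_i,\phi_j\big\rangle .
$$

The derivative of the $j$-th inner product is $\langle D_\alpha\phi_i,T_{e^{-sA_\alpha}}\phi_j\rangle$. Its second derivative at zero is therefore $-\langle D_\alpha\phi_i,D_\alpha\phi_j\rangle$. Summing over $i$ and $\alpha$ gives

$$
\sum_{i,\alpha}\mathcal L_{i\alpha}''(0)=\frac1{m^2}\sum_{i,\alpha}\|D_\alpha\phi_i\|^2-\sum_\alpha\|D_\alpha f\|^2 . \tag{7}
$$

The left side is nonnegative at a local minimum. If $\mathcal L$ is $C^2$, it is also nonnegative at any critical point with positive semidefinite Hessian. This proves the following.

**Theorem 3.2.** *At every such point,*
$$\gamma\|f-\tilde f\|^2\le\sum_\alpha\|D_\alpha f\|^2\le\frac1{m^2}\sum_{i,\alpha}\|D_\alpha\phi_i\|^2 .$$

For a two-layer ReLU network with invariant scalar output and $|x|\le1$, the right side is at most $\frac1m\operatorname{avg}_i a_i^2|w_i|^2$. The bound holds at spurious local minima too, however large their loss.

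**Corollary 3.3 (Gradient descent).** *Let $\phi=a\tanh(w\cdot x+b)$ with $|x|\le1$, bounded invariant scalar labels, and $\lambda>0$. Fix $L_0$ and a sufficiently small step size. From almost every initialization with $\mathcal L<L_0$, gradient descent converges to a network with $\|f-\tilde f\|^2\le4L_0^2/(\gamma\lambda^3m)$.*

## 4 Noisy SGD with Polynomial Width and Time

We now outline the proof of Theorem 2.1. The details are in Appendix B.

Put $U=m\mathcal L$, and let $\hat g^k$ be the stochastic gradient in (5), so that $\mathbb E[\hat g^k\mid\Theta^k]=\nabla U(\Theta^k)$. Take the noise in (5) from a Brownian motion $W$, and interpolate the iterates by

$$
\Theta_t=\Theta^k-s\hat g^k+\sqrt{2\tau}\,(W_t-W_{k\eta}),\qquad t=k\eta+s,\quad 0\le s\le\eta .
$$

Let $\rho_t$ be the joint density of all $m$ neurons at time $t>0$. Define

$$
Z_i=\nabla_{\theta_i}U+\tau\nabla_{\theta_i}\log\rho_t,\qquad I_t=\operatorname{avg}_i\mathbb E|Z_i|^2,\qquad J_t=I_t+5B^4\tau/m .
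$$

### 4.1 Step 1: Reaching Approximate Stationarity

The quantity $I_t$ is the rate at which the free energy decreases. It becomes small on average in polynomial time, even if the process remains trapped far from equilibrium.

**Lemma 4.1.** *The average of $J_t$ over $[k_0\eta,(k_0+K)\eta]$ is at most $130B^6R^2\tau\Delta$.*

### 4.2 Step 2: Equivariance on the Data

Let $X_{i\alpha}=(A_\alpha\theta_i)\cdot\nabla_{\theta_i}$ be the derivative along the orbit of neuron $i$. Write $X_i=(X_{i\alpha})_\alpha$ and $u_i=X_iU$. For a general convex loss, the last term of (7) becomes

$$
\mathcal E(\Theta):=\sum_\alpha\mathbb E_{\mathcal D}\big[D_\alpha f^\top\,\nabla^2\ell(f(x),y)\,D_\alpha f\big]\ \ge\ \kappa\gamma\|f-\tilde f\|^2 . \tag{8}
$$

Integrating the curvature identity against $\rho_t$ shows that approximate stationarity is impossible while $\mathcal E$ is large.

**Lemma 4.2.** *For every $t>0$, $\ \operatorname{avg}_i\mathbb E|u_i|^2+2\tau\,\mathbb E\mathcal E(\Theta_t)\le R^2J_t$.*

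### 4.3 Step 3: Equivariance Everywhere

The loss does not see inputs outside the support of $\mathcal D$. To control them, we symmetrize the *law* of the neurons. For a function $\Psi$ of $\Theta$, let

$$S_i\Psi(\Theta)=\int_G\Psi(\theta_1,\dots,g\theta_i,\dots,\theta_m)\,dg.$$

Lemma 4.2 says that the force along each orbit is small. At approximate stationarity, the density must then be nearly flat along the orbit. So the network behaves as if its neurons had been rotated independently at random.

**Lemma 4.3.** *For every $t>0$, $\ \operatorname{avg}_i\|\rho_t-S_i\rho_t\|_{L^1}\le\frac{4R}{\tau}\sqrt{J_t/\gamma}$. Consequently, if $\Psi$ is bounded and $|\Psi-S_i\Psi|\le2B/m$ for all $i$, then*
$$\mathbb E\Psi(\Theta_t)\le\mathbb E\,S_1\cdots S_m\Psi(\Theta_t)+\frac{8BR}{\tau}\sqrt{J_t/\gamma}.$$

## 5 When Symmetry Is Not Learned

Connectedness characterizes the groups for which Theorem 2.1 holds. Both results of this section are proved in Appendix C.

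**Theorem 5.1.** *Let $G$ be a compact Lie group with $n\ge2$ components. There are constants $c,C>0$ and a problem satisfying (1) and Assumption R with $\kappa>0$, whose neurons have the form $\sigma(w\cdot x)$, on which full-batch training (5) with any $\eta\le1$ behaves as follows. Put $\pi=2mnK^2e^{-c/\tau}$.*

*(a) There is a bounded initialization such that, for all $m$ and $\tau$, with probability at least $1-\pi$, we have $\|f_k-\tilde f_k\|^2\ge c$ for all $k\le K$.*

*(b) There is a compactly supported $G$-invariant law such that, if the neurons are initialized independently from it, $m\ge C$ and $\tau\le m^{-C}$, then with probability at least $1/3-\pi$ we have $\|f_k-\tilde f_k\|^2\ge c$ for all $C(\log m)/\eta\le k\le K$.*

In (b), the infinite-width network is exactly equivariant at all times. Thus symmetry of the mean-field limit does not by itself imply Theorem 2.1(a).

The averaged form of the network also matters. If two mean-field layers are composed, as in Ren et al. (2023), weight decay can favor a broken symmetry even for a connected group.

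**Proposition 5.2.** *Let $G=SO(27)$, $x\sim N(0,I_{27})$ and $y=1$. Consider*
$$F(x)=\operatorname{avg}_i a_i(v_i\cdot x)\in\mathbb R^D,\qquad f(x)=\operatorname{avg}_j(w_j\cdot F(x))^2,$$
*with the objective $\frac12\mathbb E(f-1)^2+\frac1{24}\operatorname{avg}_i(|a_i|^2+|v_i|^2+|w_i|^2)$. There is $c>0$ such that, for all $m$ and $D$, every global minimizer has $\|f-\tilde f\|^2\ge c$.*

## 6 Conclusion

We showed that augmentation is guaranteed to make a single mean-field network equivariant with polynomial width and time exactly when the group is connected. The guarantee is independent of how hard the task is, in agreement with the observation that equivariance is learned first.

Several questions remain. Our polynomial bound needs injected noise and smooth neurons, and it controls most steps of each window. Does it hold for noiseless SGD, for ReLU, or at every step? Can a finite symmetry break from an invariant initialization when $m\gg1/\tau$? Which compositions of layers avoid the obstruction of Proposition 5.2?

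## A The Noiseless Landscape

**Proof of Lemma 3.1.** A Lipschitz curve in a Hilbert space is differentiable almost everywhere. The curve $s\mapsto T_{e^{sA_\alpha}}\phi_i$ is an orbit of a unitary group, so it is then differentiable everywhere.

Apply (4) to the coordinates of $F(g)=T_gf$ in an orthonormal basis, and sum. The mean of $F$ is $\tilde f$, and $\|F(g)-\tilde f\|=\|f-\tilde f\|$ for all $g$. The derivative of $F(ge^{sA_\alpha})$ at $s=0$ is $T_gD_\alpha f$, which has norm $\|D_\alpha f\|$. ∎

This proof does not involve the loss, so it also gives the inequality in (8).

**Proof of Corollary 3.3.** We use two published facts about gradient descent with step size below the inverse Lipschitz constant of the gradient.

- For an analytic objective, bounded iterates converge to a critical point (Absil et al., 2005).
- For a $C^2$ objective, the initial points that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019).

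Here $\mathcal L$ is analytic and coercive. With a small step, the iterates stay in the compact set $\{\mathcal L\le L_0\}$. We may therefore modify $\mathcal L$ far from this set to make its gradient globally Lipschitz. Both facts apply, so the limit satisfies Theorem 3.2.

At a critical point, $\lambda a_i=-\mathbb E[(f-y)\tanh(w_i\cdot x+b_i)]$, so $a_i^2\le2L_0/\lambda^2$. Also $\operatorname{avg}_i|w_i|^2\le2L_0/\lambda$ and $\sum_\alpha\|D_\alpha\phi_i\|^2\le a_i^2|w_i|^2$. Substituting these into Theorem 3.2 gives the claim. ∎

## B Noisy SGD

### B.1 Auxiliary Lemmas

Define $r_i=\max(|\theta_i|,R)$ and the free energy

$$\mathcal F_t=\mathbb E\mathcal L(\Theta_t)+\frac\tau m\int\rho_t\log\rho_t.$$

We will use $B^2\le\lambda R$ and $2\tau p\le\lambda R^2$ without further comment.

**Lemma B.1 (Moments).** *At every time $t\in[k\eta,(k+1)\eta]$,*
$$\mathbb Er_i^2\le2R^2,\qquad \mathbb E\big[|\theta_i|^4\,\mathbf 1_{|\theta_i|>R}\big]\le R^4\tau/m,\qquad \mathbb E|\theta_i(t)-\theta_i^k|^2\le7\eta R^2 .$$

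**Lemma B.2 (Dissipation).** *For $1\le k\le k'$,*
$$\mathcal F_{k'\eta}-\mathcal F_{k\eta}\le-\frac12\int_{k\eta}^{k'\eta}I_t\,dt+65B^6R^2\,\frac{\eta m}{\tau}\,(k'-k)\eta .$$

**Lemma B.3 (Curvature).** *At every $\Theta$,*
$$\sum_{i,\alpha}X_{i\alpha}^2\mathcal L\le\frac{B^3}{m}\operatorname{avg}_i|\theta_i|^2-\mathcal E(\Theta).$$

**Proof of Lemma B.1.** The data part of each neuron's gradient has norm at most $B^2$. By induction over the steps, $\theta_i(t)=M+N$, where $|M|\le R_0+B^2/\lambda$ and $N$ is a centered isotropic Gaussian with coordinate variance at most $2\tau/\lambda$. The induction step is

$$
(1-s\lambda)\Big(R_0+\frac{B^2}\lambda\Big)+sB^2\le R_0+\frac{B^2}\lambda,\qquad (1-s\lambda)^2\frac{2\tau}{\lambda}+2\tau s\le\frac{2\tau}{\lambda}.
$$

Let $\xi$ be $N$ normalized to a standard Gaussian. Put $\omega=(|\xi|-\sqrt p)_+$ and $h=2\sqrt{\log(em/\tau)}\ge2$. Then $r_i\le R\max(1,\omega/h)$.

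Gaussian concentration gives $\mathbb P(\omega>v)\le e^{-v^2/2}$. Hence $\mathbb E\omega^2\le2$ and $\mathbb E\omega^8\le384$, so $\mathbb Er_i^2\le2R^2$ and $\mathbb Er_i^8\le4R^8$. By Cauchy–Schwarz, the second expectation in the lemma is at most $2R^4e^{-h^2/4}\le R^4\tau/m$. The third is at most $\eta^2(2B^4+4\lambda^2R^2)+2\tau\eta p\le7\eta R^2$. ∎

In particular, $\rho_t$ is the convolution of a Gaussian with a law that has all moments. It is therefore a positive Schwartz function with finite Fisher information, which justifies the integrations by parts below.

**Proof of Lemma B.2.** Within a step, let $\bar g(\Theta)=\mathbb E[\hat g^k\mid\Theta_t=\Theta]$. Itô's formula gives $\partial_t\rho_t=\operatorname{div}(\rho_t\bar g+\tau\nabla\rho_t)$. With $Z=(Z_i)_i$, it follows that

$$
\frac{d\mathcal F_t}{dt}=-\frac1m\mathbb E\big[Z\cdot(Z+\bar g-\nabla U)\big]\le-\frac{I_t}{2}+\frac1{2m}\mathbb E|\bar g(\Theta_t)-\nabla U(\Theta_t)|^2 .
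$$

Put $\zeta=\hat g^k-\nabla U(\Theta^k)$. By Jensen's inequality, the last term is at most

$$
\frac1m\mathbb E|\nabla U(\Theta^k)-\nabla U(\Theta_t)|^2+\frac1m\mathbb E\big|\mathbb E[\zeta\mid\Theta^k,\Theta_t]\big|^2 . \tag{9}
$$

The Hessian of $U$ has norm at most $B^3+B^2+\lambda\le3B^3$. By Lemma B.1, the first term of (9) is at most $63B^6R^2\eta$.

For the second term, condition on $\Theta^k$. Then $\zeta$ is centered, $|\zeta|^2\le4mB^4$ and $\mathbb E|\zeta|^2\le mB^4$. Observing $\Theta_t$ amounts to observing $-s\zeta+N(0,2\tau sI)$. The mutual information between this observation and $\zeta$ is at most

$$
\mathbb E\,\mathrm{KL}\big(N(-s\zeta,2\tau sI)\,\|\,N(0,2\tau sI)\big)\le\frac{\eta mB^4}{4\tau}.
$$

By Pinsker's inequality, the squared norm of the posterior mean of $\zeta$ is at most $4mB^4\cdot2\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior})$. The expectation of this divergence is the mutual information. So the second term of (9) is at most $2B^8\eta m/\tau$, and the sum is at most $65B^6R^2\eta m/\tau$.

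Finally, $\mathcal F_t$ has no upward jump at the start of a step. Given the batch and the Brownian increment, for small $s$ the map $\Theta^k\mapsto\Theta_t$ is a diffeomorphism with Jacobian at least $(1-3B^3s)^{mp}$. Conditioning reduces entropy, so the entropy of $\Theta_t$ is at least that of $\Theta^k$ minus $o(1)$ as $s\downarrow0$. We can therefore integrate over consecutive steps. ∎

**Proof of Lemma B.3.** By (1), $\mathcal L$ is unchanged when all neurons are moved by the same group element. Hence $\sum_jX_{j\alpha}\mathcal L=0$ identically. Apply $X_{i\alpha}$ to this identity and sum over $i$. With $H=\nabla^2\ell(f(x),y)$, we get

$$
\sum_iX_{i\alpha}^2\mathcal L=-\sum_{i\ne j}X_{i\alpha}X_{j\alpha}\mathcal L=-\frac1{m^2}\sum_{i\ne j}\mathbb E_{\mathcal D}\big[D_\alpha\phi_i^\top HD_\alpha\phi_j\big].
$$

Add and subtract the terms $i=j$, and sum over $\alpha$. The full double sum gives $-\mathcal E$. Since $D_\alpha\phi_i=\nabla\phi(\cdot,\theta_i)A_\alpha\theta_i$, the diagonal terms add up to at most $m^{-2}\sum_iB^3|\theta_i|^2$. ∎

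### B.2 The Three Steps

**Proof of Lemma 4.1.** For $k\ge1$, the iterate $\Theta^k$ contains independent Gaussian noise of coordinate variance $2\tau\eta$. Hence

$$
\mathcal F_{k\eta}\le\mathbb E\mathcal L(\Theta^k)-\frac{\tau p}{2}\log(4\pi e\tau\eta). \tag{10}
$$

By Lemma B.1, $\mathbb E\mathcal L(\Theta^k)\le B+\lambda R^2$. Since $\ell\ge0$, the Gibbs variational principle gives $\mathcal F_t\ge-\frac{\tau p}{2}\log(2\pi\tau/\lambda)$. So the decrease of $\mathcal F$ over the window is at most

$$
B+\lambda R^2+\frac{\lambda R^2}{4}\log\frac1{\lambda\eta}\le3R^2\log\frac e\eta .
$$

By Lemma B.2, the average of $I_t$ is at most $6R^2\log(e/\eta)/(\eta K)+130B^6R^2\eta m/\tau$. Adding $5B^4\tau/m$ gives the claim. ∎

**Proof of Lemma 4.2.** Let

$$z_i=(A_\alpha\theta_i\cdot Z_i)_\alpha=u_i+\tau X_i\log\rho_t.$$

Then $|z_i|\le|\theta_i||Z_i|$. Each $A_\alpha$ acts as a skew-symmetric matrix. So weight decay does not contribute to $u_i$, and $|u_i|\le B^2|\theta_i|$.

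Skew-symmetry also makes $X_{i\alpha}$ divergence-free, which gives $\mathbb E[u_{i\alpha}X_{i\alpha}\log\rho_t]=-\mathbb E[X_{i\alpha}^2U]$. By Lemmas B.3 and B.1,

$$
\operatorname{avg}_i\mathbb E[u_i\cdot z_i]
=\operatorname{avg}_i\mathbb E|u_i|^2-\tau\,\mathbb E\sum_{i,\alpha}X_{i\alpha}^2\mathcal L
\ \ge\ \operatorname{avg}_i\mathbb E|u_i|^2+\tau\,\mathbb E\mathcal E-\frac{2B^3R^2\tau}{m}.
$$

For an upper bound, use $u_i\cdot z_i\le R|u_i||Z_i|$ if $|\theta_i|\le R$, and $u_i\cdot z_i\le B^2|\theta_i|^2|Z_i|$ otherwise. In both cases,

$$
u_i\cdot z_i\le\frac{|u_i|^2}{2}+\frac{R^2|Z_i|^2}{2}+\frac{B^4|\theta_i|^4}{2R^2}\mathbf 1_{|\theta_i|>R}.
$$

The last term has mean at most $B^4R^2\tau/(2m)$. Combine the two bounds and multiply by $2$. ∎

**Proof of Lemma 4.3.** Let $q>0$ be a smooth function on $G$ with mean $\bar q$. Let $\nabla q$ collect its derivatives along the curves $e^{sA_\alpha}g$. Cauchy–Schwarz and (4), applied to $\sqrt q$, give

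$$
\int|q-\bar q|\le\iint|q(g)-q(g')|\le\big(2\operatorname{Var}\sqrt q\big)^{1/2}(4\bar q)^{1/2}\le\Big(\frac{2\bar q}{\gamma}\int\frac{|\nabla q|^2}{q}\Big)^{1/2}.
$$

Apply this to $q(g)=\rho_t(\theta_1,\dots,g\theta_i,\dots,\theta_m)$ and integrate over $\Theta$. The action preserves Lebesgue measure and $r_i$. A second use of Cauchy–Schwarz therefore yields

$$
\|\rho_t-S_i\rho_t\|_{L^1}^2\le\frac2\gamma\;\mathbb Er_i^2\;\mathbb E\frac{|X_i\log\rho_t|^2}{r_i^2}
\le\frac{8R^2}{\gamma\tau^2}\,\mathbb E\Big[|Z_i|^2+\frac{|u_i|^2}{R^2}\Big].
$$

Here we used $\tau X_i\log\rho_t=z_i-u_i$. Since $\mathcal E\ge0$, Lemma 4.2 bounds the average of the right side over $i$ by $16R^2J_t/(\gamma\tau^2)$. This proves the first claim.

The operators $S_i$ are commuting, self-adjoint projections. Put $\Psi_i=S_1\cdots S_{i-1}\Psi$, so that $|(1-S_i)\Psi_i|\le2B/m$. Then

$$
\int\rho_t\,(\Psi-S_1\cdots S_m\Psi)=\sum_i\int(\rho_t-S_i\rho_t)\,(1-S_i)\Psi_i\le2B\operatorname{avg}_i\|\rho_t-S_i\rho_t\|_{L^1}.
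$$

This proves the second claim. ∎

### B.3 Proof of the Main Result

**Proof of Theorem 2.1.** Let $t$ be uniform on $[k_0\eta,(k_0+K)\eta)$ and put $k=\lfloor t/\eta\rfloor$. The equivariance errors at $\Theta_t$ and $\Theta^k$ differ in supremum norm by at most $2B\operatorname{avg}_i|\theta_i(t)-\theta_i^k|$. This has mean square at most $28B^2R^2\eta$. Since $\eta\le\Delta$ and $\kappa\gamma\le B$, it suffices to prove (a) and (b) at $\Theta_t$.

(a) Combine (8) with Lemmas 4.2 and 4.1.

(b) Let $\Psi$ be the norm of $f-\tilde f$ in $L^2(\nu)$, or its supremum norm. Moving one neuron within its orbit leaves $\tilde f$ fixed and changes $f$ by at most $2B/m$. So Lemma 4.3 applies. By Lemma 4.1 and Jensen's inequality, its last term has average at most $CB^4R^2\sqrt{\Delta/(\gamma\tau)}$.

It remains to bound $S_1\cdots S_m\Psi$. This is the mean of $\Psi$ after the neurons are moved by independent Haar elements. For each $x$, the error $f(x)-\tilde f(x)$ is then an average of $m$ independent centered vectors with second moments at most $B^2$. This gives the bound $B/\sqrt m$ in $L^2(\nu)$, which is absorbed by the previous term.

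For the supremum norm, take a net of the unit ball with radius $1/(R\sqrt m)$ and at most $(3R\sqrt m)^d$ points. By McDiarmid's inequality, the expected maximum over the net is at most $CB\sqrt{d\log(3Rm)/m}$. The Lipschitz constant of $f-\tilde f$ is at most $2B\operatorname{avg}_i(1+|\theta_i|)$, whose mean is at most $5BR$. Passing from the net to the ball thus costs at most $5B/\sqrt m$.

(c) The Hessian bound and Lemma B.1 give $\mathbb E\mathcal L(\Theta^1)\le\mathcal L(\Theta^0)+11B^3R^2\eta$. Gaussians maximize entropy at a given second moment, so

$$\mathcal F_{k\eta}\ge\mathbb E\mathcal L(\Theta^k)-\frac{\tau p}{2}\log\frac{4\pi eR^2}{p}.$$

Combine this with (10) at step $1$ and Lemma B.2. ∎

**Proof of Corollary 2.2.** Here $C$ may depend on the bounds for $\sigma$ and $\ell$. Decompose the iterates as in the proof of Lemma B.1. With probability at least $1-\delta/2$, all $mK$ Gaussian parts have norm at most

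$$N_*=\sqrt{2/\lambda}\,\big(\sqrt p+\sqrt{2\log(2mK/\delta)}\big).$$

The data gradient in $a_i$ is at most $C$. So on this event, $|a_i|\le R_1:=R_0+C/\lambda+N_*$. The data gradient in $(w_i,b_i)$ is then at most $CR_1$. Hence all neurons stay in a ball of radius $R_*=CR_1/\lambda$.

Multiply $\phi$ by a smooth radial cutoff that equals $1$ on this ball and vanishes outside twice this ball. The new neuron satisfies (1), Assumption R and the Lipschitz condition of Theorem 2.1(b), with $B=\mathrm{poly}(R_*)$. On the event above, it has the same iterates.

The radius $R_*$ depends on $m$ and $K$ only through logarithms. So for polynomially large $m$, Theorem 2.1(b) bounds the expected supremum of $|f_k-\tilde f_k|$ for the new neuron by $\varepsilon\delta/4$. Conclude with Markov's inequality and $|f(gx)-gf(x)|\le2\sup|f-\tilde f|$. ∎

## C Counterexamples

### C.1 Disconnected Groups

Let $G$ act on $\mathbb R^n$ by permuting coordinates as it permutes its own components. This action is transitive on the coordinates. Take $x$ uniform on $\{\pm e_1,\dots,\pm e_n\}$, $\ell(z)=\frac n2(z-1)^2$, $\lambda=1/500$ and $q=1/50$. The activation is $\sigma=P+Q$, where $P$ and $Q$ are smooth and:

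- $P$ is even, nondecreasing on $[0,\infty)$, eventually constant and at most $1/2$, with $P(u)=u^2/100$ on $[0,6]$.
- $Q$ is odd and $0\le Q'\le q$, with $Q(u)=qu$ on $[0,2]$ and $Q=3q$ on $[4,\infty)$.

Let $\bar P_j=\operatorname{avg}_iP(w_{ij})$ and $\bar Q_j=\operatorname{avg}_iQ(w_{ij})$. Then $f(\pm e_j)=\bar P_j\pm\bar Q_j$, and therefore

$$
\|f-\tilde f\|^2\ge(\bar Q_1-\bar Q_2)^2/(2n). \tag{11}
$$

The data loss is $\frac12\sum_j[(\bar P_j-1)^2+\bar Q_j^2]$, so the coordinates evolve independently. In a fixed coordinate, a neuron at position $u$ has drift

$$
\beta=(1-\bar P)P'(u)-\bar Q\,Q'(u)-\lambda u .
$$

On $[1,6]$, we have $\beta\ge u/100-\lambda u-3q^2\ge1/200$. On $[6,\infty)$, we have $\beta\ge-\lambda u$. The reflected bounds hold for negative $u$.

**Lemma C.1 (Trapping).** *With probability at least $1-2mnK^2e^{-1/(400\tau)}$, the following holds for $r\in\{2,5\}$. Any coordinate of any neuron that is at least $r$ at some step remains at least $r-1$ until step $K$. The reflected statement holds too.*

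**Proof.** The noise accumulated between steps $k'<k$ has variance $2\tau t$, where $t=\eta(k-k')$. Its absolute value exceeds $1/2+t/200$ with probability at most $2e^{-1/(400\tau)}$. By a union bound, we may assume that this never happens.

Suppose that $k$ is the first later step with $u^k<r-1$. Let $k'<k$ be the last step before it with $u^{k'}\ge r$. The drift bounds give $u^{k'}+\eta\beta\ge r$. At all steps strictly between $k'$ and $k$, we have $u\in[1,6]$. Hence

$$u^k\ge r+\frac{t-\eta}{200}-\frac12-\frac t{200}>r-1,$$

a contradiction. ∎

**Proof of Theorem 5.1.** (a) Start every neuron at $(5,-5,\dots,-5)$. By Lemma C.1, $\bar Q_1=3q$ and $\bar Q_2=-3q$ until step $K$. Now use (11).

(b) Initialize all coordinates independently, at $0$ with probability $1/2$ and at each of $\pm5$ with probability $1/4$. This law is $G$-invariant.

Fix a coordinate. Let $\mu$ be the fraction of neurons at $0$, and let $h$ be the initial value of $\bar Q$. With probability $1-o(1)$ as $m\to\infty$, we have $\mu\ge1/3$ and $3q/m\le|h|\le q/6$. Suppose that $h<0$; the other case is symmetric.

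First run the dynamics without noise. The neurons that start at $\pm5$ stay beyond $\pm4$, so they always contribute $h$ to $\bar Q$. The others share one position $u$. While $u\in[0,2]$,

$$
\beta\ge u/100-\lambda u-q^2u+q|h|\ge u/200+3q^2/m .
$$

On $[2,3]$, the drift is at least $1/200$. So $u$ reaches $3$ within $O((\log m)/\eta)$ steps.

The drift is Lipschitz in the maximum norm over neurons, with an absolute constant. By Grönwall's inequality and the Gaussian maximal inequality, with probability $1-o(1)$ the noisy trajectory stays within $m^{O(1)}\sqrt\tau$ of the noiseless one during these steps. This distance is at most $1$ if $\tau\le m^{-C}$ and $C$ is large. Thus every neuron that started at $0$ reaches $2$. By Lemma C.1, from then until step $K$,

$$\bar Q\ge h+\mu q\ge q/6.$$

The initial values of $h$ in coordinates $1$ and $2$ have opposite signs with probability $1/2-o(1)$. In that case $|\bar Q_1-\bar Q_2|\ge q/3$, and (11) completes the proof. ∎

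### C.2 Composed Layers

**Proof of Proposition 5.2.** Let $\hat W,\hat A,\hat V$ be the three weight matrices divided by $\sqrt m$. Then $f(x)=|\hat W\hat A\hat Vx|^2=x^\top Mx$ with $M\succeq0$.

Hölder's inequality for Schatten quasi-norms bounds the Schatten-$2/3$ quasi-norm of the product by the product of the three Frobenius norms. By the AM–GM inequality, the penalty is therefore at least $\frac18\operatorname{tr}M^{1/3}$. Equality can be attained when $M$ has rank one. So the objective is at least

$$
\Phi(M)=\tfrac12(\operatorname{tr}M-1)^2+\operatorname{tr}M^2+\tfrac18\operatorname{tr}M^{1/3},
$$

and it attains the value $\Phi(e_1e_1^\top/8)=59/128$.

For $M=(s/27)I$ with $s\ge0$, we have $\Phi(M)\ge\frac12-s+\frac{s^2}2+\frac98s^{1/3}\ge\frac12$. Hence the compact set $\{M\succeq0:\Phi(M)\le59/128\}$ contains no multiple of the identity. This set does not depend on $m$ or $D$, and it contains the matrix of every global minimizer. On it,

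$$\|f-\tilde f\|^2=2\big\|M-\tfrac{\operatorname{tr}M}{27}I\big\|_F^2$$

is bounded below by a positive constant. ∎
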